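# A SHORT PROOF OF LOCAL ERROR BOUNDS FOR A MODIFIED LAGRANGIAN FUNCTION IN MINIMAX PROBLEMS WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** He and Zhao stated a theorem on the local minimizer of a modified Lagrangian function (MLF) for constrained minimax problems. As printed it is true but vacuous, because its linear independence condition contradicts the Kuhn-Tucker conditions. Its multiplier bound, moreover, cannot hold without a normalization. We give a short proof of the theorem with the multipliers normalized, assuming strict complementarity, second order sufficiency and the weaker independence condition appropriate to minimax problems. For a small controlling parameter and a good estimate of the optimal value, a single inequality gives both the uniqueness of the minimizer and the error bounds. Neither the implicit function theorem nor the Hessian of the MLF is used.

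**AMS Subject Classification:** 90C47, 49K35

**Key Words:** modified Lagrangian function, minimax problems, inequality constraints, error bounds

## 1. Introduction

The subject of this note is the problem

$$\min F(x)=\max_{1\le i\le m}f_i(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,l, \tag{1}$$

where $f_i,g_j:\mathbb R^n\to\mathbb R$ are smooth. Following the work of Polyak [8] on the unconstrained case, He and Zhao [6] approach (1) through the MLF

$$G(x,u,v,z,t)=|t|\Big(\sum_{i=1}^m u_ie^{(f_i(x)-z)/|t|}+\sum_{j=1}^l v_je^{g_j(x)/|t|}\Big). \tag{2}$$

Here $u,v\ge0$ estimate the multipliers, $z$ estimates the optimal value, and $t\neq0$ is a controlling parameter. Their main theorem, recalled below as Theorem A, asserts that $G$ has a unique minimizer near a regular solution of (1), and bounds the errors of this minimizer and of the updated multipliers.

The hypotheses of Theorem A are inconsistent, so it has a two-line proof (Proposition 1). The real task is to prove it under hypotheses that can be met. We do this in Theorem 1, with the independence condition weakened to its usual minimax form. The only change in the original conclusions is that the updated multipliers are divided by a common factor. Proposition 2 shows that without a normalization the bound fails at every Kuhn-Tucker point.

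The argument in [6] uses the implicit function technique of Bertsekas [2]. It extends the exponential terms smoothly to $t=0$, constructs a branch of stationary points, studies the Hessian of $G$ to identify them as minimizers, and then differentiates and integrates along the branch. None of these steps is needed here. We take a minimizer by compactness and observe that it solves the Kuhn-Tucker equations up to a term with Lipschitz constant $O(|t|)$. Comparing two minimizers gives uniqueness, and comparing a minimizer with the solution of (1) gives the bounds.

The ingredients are classical. Direct estimates of the minimizers in multiplier methods go back to Bertsekas [1]. Treating them as solutions of a perturbed Kuhn-Tucker system is the method of Conn, Gould and Toint [3], Fernández and Solodov [4], and Kanzow and Steck [7] for quadratic augmented Lagrangians. Absorbing a perturbation with a small Lipschitz constant is familiar from Robinson [9]. Lemmas 1 and 2 are standard second order arguments, as in Fiacco and McCormick [5], and we prove them in full. Our contribution is the normalization that makes these ideas apply to (2), and the resulting short proof.

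Section 2 examines the original statement, Section 3 proves the repaired one, and Section 4 gives two examples.

We use the following notation. Norms are Euclidean, $S(x,\epsilon)$ is the closed ball with center $x$ and radius $\epsilon$, and $S_+(x,\epsilon)$ is its nonnegative part. Also

$$L(x,u,v)=\sum_{i=1}^m u_if_i(x)+\sum_{j=1}^l v_jg_j(x),\qquad \phi(x,u,t)=|t|\log\sum_{i=1}^m u_ie^{f_i(x)/|t|}.$$

Only $|t|$ occurs in $G$ and $\phi$, so from now on we take $t>0$.

## 2. The Properties of the MLF

Fix $(x^*,u^*,v^*)$ and put $z^*=F(x^*)$, $I_1=\{i: f_i(x^*)=z^*\}$ and $I_2=\{j:g_j(x^*)=0\}$. The conditions of [6] are as follows.

(a) All $f_i$ and $g_j$ are of class $C^2$.

(b) The functions are numbered so that $I_1=\{1,\dots,r_1\}$ and $I_2=\{1,\dots,r_2\}$.

(c) We have $\nabla_xL(x^*,u^*,v^*)=0$, $g(x^*)\le0$, $u^*\ge0$, $v^*\ge0$ and $\sum_iu_i^*=1$. Also $u_i^*=0$ for $i\notin I_1$ and $v_j^*=0$ for $j\notin I_2$.

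(d) $u_i^*>0$ for $i\in I_1$ and $v_j^*>0$ for $j\in I_2$.

(e) The vectors $\nabla f_i(x^*)$, $i\in I_1$, and $\nabla g_j(x^*)$, $j\in I_2$, are linearly independent.

(f) The matrix $H=\nabla_x^2L(x^*,u^*,v^*)$ is positive definite on the subspace orthogonal to the vectors listed in (e).

For a minimizer $\tilde x$ of $G(\cdot,u,v,z,t)$, write

$$\tilde\eta_i=u_ie^{(f_i(\tilde x)-z)/t},\qquad \tilde\xi_j=v_je^{g_j(\tilde x)/t},\qquad s=\sum_{i=1}^m\tilde\eta_i,\qquad \tilde\lambda=\tilde\eta/s,$$

and, for a constant $c$,

$$\rho=c\big(t(\|u-u^*\|+\|v-v^*\|)+|z-z^*|\big).$$

The statement in [6] omits $z$ from $\tilde\eta_i$, although the proof there includes it. This does not affect $\tilde\lambda$, and Propositions 1 and 2 apply to both readings.

**Theorem A** ([6, Theorem 1]). *Under (a)-(f) there are $\epsilon^x,\epsilon^u,\epsilon^v,\epsilon^z,c>0$ and $\hat t\in(0,1)$ such that the following hold for $u\in S_+(u^*,\epsilon^u)$, $v\in S_+(v^*,\epsilon^v)$, $|z-z^*|<\epsilon^z$ and $0<t<\hat t$.*

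*(i) $G(\cdot,u,v,z,t)$ has a unique minimizer $\tilde x$ on $S(x^*,\epsilon^x)$.*

*(ii) This minimizer satisfies*

$$\max\{\|\tilde x-x^*\|,\|\tilde\eta-u^*\|,\|\tilde\xi-v^*\|\}\le\rho, \tag{3a}$$

$$\frac{u_i^*-\rho}{1+m\rho}\le\tilde\lambda_i\le\frac{u_i^*+\rho}{1-m\rho}\quad(i\le r_1),\qquad 0\le\tilde\lambda_i\le\frac{\rho}{1-m\rho}\quad(i>r_1). \tag{3b}$$

**Proposition 1.** *Conditions (c) and (e) are incompatible. Hence Theorem A holds, vacuously.*

*Proof.* By (c), $\sum_{i\in I_1}u_i^*\nabla f_i(x^*)+\sum_{j\in I_2}v_j^*\nabla g_j(x^*)=0$. This relation is nontrivial, since $\sum_{i\in I_1}u_i^*=1$. □

**Proposition 2.** *If (c) holds, then no choice of constants makes both (i) and (3a) true.*

*Proof.* Suppose both are true. At $(u,v,z)=(u^*,v^*,z^*)$ we have $\rho=0$, so $\tilde x=x^*$ and $\tilde\eta=u^*$. Multiply $(u,v)$ by $1+\delta$, with $\delta>0$ small. This multiplies $G$ by $1+\delta$, so $\tilde x$ is unchanged and $\tilde\eta=(1+\delta)u^*$. Now (3a) gives $\|u^*\|\le ct(\|u^*\|+\|v^*\|)$, which fails for small $t$. □

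**Remark 1.** Any nonvacuous version of Theorem A must therefore change both the hypotheses and (3a). In (3a) we divide the multipliers by $s$, as [6] already does in defining $\tilde\lambda$. We replace (e) by the following weaker condition.

(e′) The vectors $(\nabla f_i(x^*),1)$, $i\in I_1$, and $(\nabla g_j(x^*),0)$, $j\in I_2$, are linearly independent in $\mathbb R^{n+1}$.

This is the usual independence condition for the problem of minimizing $z$ subject to $f_i(x)\le z$ and $g_j(x)\le0$.

For the rest of this section and the next, assume (a)-(d), (e′) and (f). To treat all the functions together, put

$$h=(f_1-z^*,\dots,f_m-z^*,g_1,\dots,g_l),\quad w=(u,v),\quad w^*=(u^*,v^*),\quad \zeta=z-z^*.$$

Let $a_k=1$ for $k\le m$ and $a_k=0$ for $m<k\le m+l$. Then

$$G=t\sum_kw_ke^{(h_k(x)-a_k\zeta)/t}.$$

Let $A=\{k:h_k(x^*)=0\}$, and let $N$ be the set of the other indices. By (c) and (d), $w_k^*>0$ on $A$, while $w_k^*=0$ and $h_k(x^*)<0$ on $N$. Moreover,

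$$\sum_{k\in A}w_k^*\nabla h_k(x^*)=0,\qquad\sum_{k\in A}a_kw_k^*=1,\qquad H=\sum_{k\in A}w_k^*\nabla^2h_k(x^*). \tag{4}$$

**Lemma 1.** *There is a ball $B=S(x^*,\epsilon^x)$ in which $x^*$ is the only point with $h_k(x)\le0$ for all $k\in A$.*

*Proof.* Otherwise there are such points $x^*+\alpha_\nu d_\nu$ with $\alpha_\nu\downarrow0$, $\|d_\nu\|=1$ and $d_\nu\to d$. Then $\nabla h_k(x^*)^Td\le0$ for $k\in A$. By (4), a combination of these numbers with positive weights is zero, so they all vanish. Taylor's formula gives

$$0\ge\sum_{k\in A}w_k^*h_k(x^*+\alpha_\nu d_\nu)=\tfrac12\alpha_\nu^2\big(d^THd+o(1)\big),$$

contrary to (f). □

## 3. Convergence Results

For $y=(x,p,\tau)\in\mathbb R^n\times\mathbb R^{m+l}\times\mathbb R$, define

$$\Psi(y)=\Big(\sum_kp_k\nabla h_k(x),\ \ \sum_ka_kp_k-1,\ \ (h_k(x)-\tau)_{k\in A},\ \ (p_k)_{k\in N}\Big).$$

This map is of class $C^1$, does not depend on $t$, and vanishes at $y^*=(x^*,w^*,0)$.

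**Lemma 2.** *There are $\gamma>0$ and a closed ball $Y$ centered at $y^*$ such that*

$$\gamma\|y-y'\|\le\|\Psi(y)-\Psi(y')\|\qquad(y,y'\in Y).$$

*Proof.* Let $J$ be the Jacobian of $\Psi$ at $y^*$. A vector $(d,q,\theta)$ in its kernel has $q_k=0$ on $N$ and satisfies

$$Hd+\sum_{k\in A}q_k\nabla h_k(x^*)=0,\qquad\sum_{k\in A}a_kq_k=0,\qquad\nabla h_k(x^*)^Td=\theta\quad(k\in A).$$

Summing the last equations with weights $w_k^*$ gives $\theta=0$, by (4). Multiplying the first equation by $d^T$ then gives $d^THd=0$, so $d=0$ by (f). Finally, $q=0$ by (e′).

Thus $\|Jb\|\ge2\gamma\|b\|$ for some $\gamma>0$ and all vectors $b$. Choose $Y$ so that the Jacobian of $\Psi$ stays within $\gamma$ of $J$ on $Y$, and apply the mean value inequality to $y\mapsto\Psi(y)-Jy$. □

Fix any $M>1$ with $1/M<w_k^*<M$ for $k\in A$, and let

$$W=\{w\in[0,M]^{m+l}:\ w_k\ge1/M\text{ for }k\in A\}.$$

This box contains $S_+(u^*,\epsilon^u)\times S_+(v^*,\epsilon^v)$ when $\epsilon^u$ and $\epsilon^v$ are small.

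**Theorem 1.** *Assume (a)-(d), (e′) and (f). There are $\epsilon^x,\epsilon^z,c>0$ and $\hat t\in(0,1)$ such that the following hold for $(u,v)\in W$, $|z-z^*|<\epsilon^z$ and $0<t<\hat t$.*

*(i) $G(\cdot,u,v,z,t)$ has a unique minimizer $\tilde x$ on $S(x^*,\epsilon^x)$, and $\tilde x$ is an interior point.*

*(ii) This minimizer satisfies (3b) and*

$$\max\{\|\tilde x-x^*\|,\ \|\tilde\eta/s-u^*\|,\ \|\tilde\xi/s-v^*\|,\ |\phi(\tilde x,u,t)-z^*|\}\le\rho. \tag{5}$$

*Proof.* By compactness, $G$ attains its minimum on the ball $B$ of Lemma 1. To each minimizer $x$ attach the point $y=(x,p,\tau)$ given by

$$\tau=t\log\sum_{i=1}^mw_ie^{(h_i(x)-\zeta)/t},\qquad p_k=w_ke^{(h_k(x)-a_k\zeta-\tau)/t}. \tag{6}$$

Then $\sum_ka_kp_k=1$ and $\nabla_xG=e^{\tau/t}\sum_kp_k\nabla h_k(x)$.

*Step 1: $y\to y^*$ as $(\zeta,t)\to(0,0)$, uniformly over $w\in W$ and over all minimizers.*

Consider any sequence of such data and minimizers, with the index suppressed. Since $G$ is no larger at $x$ than at $x^*$, for $k\in A$ we have

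$$M^{-1}e^{(h_k(x)-|\zeta|)/t}\le(m+l)Me^{|\zeta|/t}.$$

Hence $h_k(x)\le2|\zeta|+t\log((m+l)M^2)$. By Lemma 1 every cluster point of $x$ is $x^*$, so $x\to x^*$. In particular, $x$ is eventually interior, and then $\sum_kp_k\nabla h_k(x)=0$.

Since $1\in A$,

$$h_1(x)-t\log M\le\tau+\zeta\le\max_{i\le m}h_i(x)+t\log(mM),$$

so $\tau\to0$. By (6), $p_k\to0$ for $k\in N$. Therefore

$$\sum_{k\in A}p_k(\nabla h_k(x),a_k)\longrightarrow(0,1)=\sum_{k\in A}w_k^*(\nabla h_k(x^*),a_k).$$

By (e′), the vectors $(\nabla h_k(x),a_k)$, $k\in A$, have linearly independent limits. So the coefficients converge: $p_k\to w_k^*$ for $k\in A$.

*Step 2: the basic inequality.*

For an interior minimizer, stationarity and (6) give

$$\Psi(y)=R(y,w,\zeta), \tag{7}$$

where

$$R(y,w,\zeta)=\Big(0,\ \ 0,\ \ \big(a_k\zeta+t\log(p_k/w_k)\big)_{k\in A},\ \ \big(w_ke^{(h_k(x)-a_k\zeta-\tau)/t}\big)_{k\in N}\Big).$$

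The triple $(y^*,w^*,0)$ also satisfies (7), for every $t$.

Shrink the ball $Y$ of Lemma 2 and choose $\sigma>0$ so that, on the convex set $D=Y\times W\times[-\sigma,\sigma]$,

$$p_k\ge\sigma\quad(k\in A),\qquad h_k(x)-a_k\zeta-\tau\le-\sigma\quad(k\in N).$$

Let $t\le1$. The only partial derivatives of an $A$-component of $R$ that can be nonzero are $t/p_k$, $-t/w_k$ and, with respect to $\zeta$, $a_k$. On $D$, every partial derivative of an $N$-component is bounded by a constant times $t^{-1}e^{-\sigma/t}\le2t/\sigma^2$. Hence, with $C$ independent of $t$, on $D$ we have

$$\|R(y,w,\zeta)-R(y',w',\zeta')\|\le C\big(t\|y-y'\|+t\|w-w'\|+|\zeta-\zeta'|\big).$$

Combine this with Lemma 2. If $Ct\le\gamma/2$, any two solutions of (7) in $D$ satisfy

$$\|y-y'\|\le\frac{2C}{\gamma}\big(t\|w-w'\|+|\zeta-\zeta'|\big). \tag{8}$$

*Step 3: conclusion.*

By Step 1, we can choose $\epsilon^z\le\sigma$ and $\hat t<\min\{1,\gamma/(2C)\}$ so that every minimizer is interior and has $y\in Y$. Applying (8) to two minimizers for the same data proves (i).

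Next apply (8) with $(y',w',\zeta')=(y^*,w^*,0)$. Since $p=(\tilde\eta,\tilde\xi)/s$ and $\phi(\tilde x,u,t)-z^*=\tau+\zeta$, we obtain (5) with $c=1+2C/\gamma$.

Finally, $W$ is bounded, so we may decrease $\epsilon^z$ and $\hat t$ until $m\rho<1$. Then (3b) follows from $\tilde\lambda_i\ge0$ and $|\tilde\lambda_i-u_i^*|\le\rho$. □

**Remark 2.** Apart from the division by $s$, Theorem 1 contains every assertion of Theorem A, under weaker hypotheses. It also shows that $(u,v)$ need not be close to $(u^*,v^*)$. When $s=1$, that is, when $\phi(\tilde x,u,t)=z$, it gives (3a) unchanged.

## 4. Examples

Both examples satisfy (a)-(d), (e′) and (f), with $x^*=0$ and $z^*=0$. In particular, Theorem 1 is not vacuous.

**Example 1.** Let $n=m=l=1$, $f_1(x)=x$ and $g_1(x)=-x$, so that $u^*=v^*=1$. Then

$$\tilde x=\frac z2+\frac t2\log\frac vu,\qquad\tilde\eta=\tilde\xi=s=\sqrt{uv}\,e^{-z/(2t)}.$$

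Thus the term of order $t$ and the term $|z-z^*|$ are both needed in $\rho$. Taking $u=1$ and $z=0$ gives $\tilde\xi=\sqrt v$, so (3a) fails even if $u$ is required to have sum one.

**Example 2.** Let $f_1(x)=x_1-x_2^2$, $f_2(x)=-x_1+3x_2^2$ and $g_1\equiv-1$, so that $u^*=(\frac12,\frac12)$ and $v^*=0$. For the data $(u^*,v^*,z^*)$,

$$\frac{\partial^2G}{\partial x_2^2}(x_1,0)=3e^{-x_1/t}-e^{x_1/t},$$

which is negative for $x_1>\frac t2\log3$. So on any fixed ball about $x^*$, $G$ is nonconvex for all small $t$. The proof of (i) in [6] relies on convexity on such a ball, and therefore does not carry over to (e′).

**Remark 3.** Theorems A and 1 concern a single minimization of the MLF. We make no claim about the superlinear convergence of the algorithm in [6], which does not follow from these bounds alone. In Example 1 with $u=v=1$, the new estimate $\phi(\tilde x,u,t)$ of the optimal value equals $z/2$, however small $t$ is.
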